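\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{r_{\mathrm{know}}}
\newcommand{\rp}{r_{\mathrm{pro}}}
\newcommand{\rd}{r_{\mathrm{dp}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The Maximin Value of a Distributionally Robust Seller\\ with Large Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller receives independent offers one at a time, and knows only that the distribution of each offer lies in a given ambiguity set. Kleer and van Leeuwaarden solved the resulting maximin problem for one item, and asked what happens when several offers may be accepted. We answer this question for arbitrary ambiguity sets and $m$ packing constraints of large capacity $B$. Up to a relative error $O(\sqrt{\log(mB)/B})$, the maximin payoff is an infimum over martingales of resource prices, which is found by repeatedly taking convex envelopes. In contrast with the one-item problem, the maximin and minimax values can differ by a constant factor.

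If each offer is for a fixed bundle, then in the large-capacity limit the seller can guarantee a fraction $1-1/e$ of the worst-case payoff of a prophet. This constant is optimal, even for one resource and against an online seller who is told the distributions. If offers may name several alternative bundles, the optimal fraction has order $1/\log m$. The formula and the constant $1-1/e$ also hold for posted-price revenue with fixed bundles, when the ambiguity sets are convex and have bounded support.

Finally, we consider mean-variance-support information, with variances a fixed fraction below their maximum and fixed bundles of Euclidean norm at most one. Here randomized prices reduce the relative error to $O(\log(mB)/B)$, which is optimal for one resource, while the robust Bellman recursion can be off by $\Omega(1/\sqrt B)$.
\end{abstract}

\section{Introduction}

A seller of seats, rooms or advertising slots has to answer each offer before seeing the next one. When the distributions of the offers are known and the stock is large, this problem is well understood. The seller assigns a price to every resource, accepts the offers that cover the price of what they use, and earns almost as much as a prophet who sees all offers in advance \cite{TvR,HKS,Alaei}.

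Often only a few features of the distributions are known. Kleer and van Leeuwaarden \cite{KvL}, building on Boshuizen and Hill \cite{BH}, studied a seller with one item who maximizes the worst-case expected payoff over all distributions with these features. They showed that a robust form of backward induction is optimal for every information structure. They left open the problem in which several offers may be accepted subject to a feasibility constraint. We solve that problem to first order for packing constraints with large capacities.

The model is as follows. There are $m$ resources, each with capacity $B\geq1$, and $n$ offers that arrive in the order $1,\dots,n$. Offer $t$ asks for a known bundle $a_t\in[0,1]^m$ and has a value $X_t\geq 0$, which is revealed on arrival. The values are mutually independent. The distribution $\Prob_t$ of $X_t$ belongs to a known \emph{ambiguity set} $\cP_t$, which may be any nonempty set of distributions on $[0,\infty)$ with finite means. A selection rule $\tau$ makes irrevocable decisions $\xi_t\in\{0,1\}$ such that $\sum_t\xi_ta_t\leq B\one$. The seller chooses the rule, and nature then chooses the distributions. The maximin payoff is
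\begin{equation}\label{eq:maximin}
r^*=\sup_\tau\ \inf_{\forall t:\,\Prob_t\in\cP_t}\ \E\Big[\sum_{t=1}^nX_t\xi_t\Big].
\end{equation}
We speak of \emph{$k$ units} when $m=1$, all $a_t=1$, and $B=k$ is an integer. The problem of \cite{KvL} is the case $k=1$.

The ambiguity sets enter our solution through the worst-case surplus of an offer over a cost $c\geq0$,
\begin{equation}\label{eq:phi}
\varphi_t(c)=\inf_{\Prob\in\cP_t}\E_\Prob[(X-c)^+].
\end{equation}
For a price vector $p\in\R^m_+$, write $|p|=\sum_jp_j$ and $\Phi_t(p)=\varphi_t(a_t\cdot p)$. The classical theory suggests that $r^*$ should be close to the worst-case fluid bound
\begin{equation}\label{eq:G}
G=\min_{p\in\R_+^m}\Big\{B|p|+\sum_{t=1}^n\Phi_t(p)\Big\}.
\end{equation}
This is false. Nature can do better by keeping the seller uncertain about what the resources will turn out to be worth, and the fixed price vector has to be replaced by a martingale. Let $\conv f$ denote the largest convex function below $f$ on $\R^m_+$, and define
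\begin{equation}\label{eq:rec}
U_n=0,\qquad U_{t-1}=\conv(\Phi_t+U_t),\qquad W=\min_{p\in\R_+^m}\big\{B|p|+U_0(p)\big\}.
\end{equation}
A \emph{price martingale} is a martingale $p_0,\dots,p_n$ in $\R^m_+$ that takes finitely many values and has a deterministic starting point. Throughout the paper,
\[
\varepsilon=\sqrt{2\ln(emB)/B}.
\]

\begin{theorem}[Maximin value for large capacities]\label{thm:main}
For arbitrary ambiguity sets,
\begin{equation}\label{eq:mart}
W=\inf\Big\{B|p_0|+\sum_{t=1}^n\E[\Phi_t(p_t)]\ :\ (p_t)\text{ is a price martingale}\Big\},
\end{equation}
and $r^*\leq W$. If $\varepsilon\leq1/2$, then
\[
(1-\varepsilon)W\leq r^*\leq W.
\]
The lower bound is guaranteed by a deterministic threshold rule. This guarantee remains valid if nature may choose $\Prob_t$ after seeing the earlier values and decisions.
\end{theorem}

The error does not depend on the number of offers or the range of their values, and the ambiguity sets need not be convex, compact or identical. For the upper bound, nature draws a price martingale and uses for each offer a distribution that is worst at the current price. For the lower bound, the seller sets prices by solving an entropy-regularized version of \eqref{eq:rec} for the remaining capacity.

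\subsection{Solving the price recursion}\label{sec:results}

We first use Theorem~\ref{thm:main} to measure the cost of ambiguity. Let $\rk$ be the minimax value, obtained by exchanging the supremum and infimum in \eqref{eq:maximin}. It is the worst-case payoff of an online seller who is told the distributions. Let $\rp$ be the worst-case expected payoff of a prophet, who sees all values and picks the best feasible set. Then $r^*\leq\rk\leq\rp$.

For one item we have $r^*=\rk$, because the robust thresholds of \cite{KvL} are a best response to the distributions that define them. With more units this equality fails, and we determine by how much it can fail for large capacities.

\begin{theorem}[Robust prophet inequality]\label{thm:prophet}
For arbitrary ambiguity sets, $(1-1/e)G\leq W\leq G$. Moreover:
\begin{enumerate}[(i)]
\item If $\varepsilon\leq1/2$, then $(1-\varepsilon)G\leq\rk\leq\rp\leq G$, and
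\[
r^*\geq(1-\varepsilon)(1-1/e)\,\rp.
\]
\item For $k$ units and every $k\geq1$, we have $r^*\geq\big(1-(1+1/k)^{-k}\big)\rp$.
\item There are instances with $k$ units for which $r^*\leq(1-1/e+o(1))\,\rk$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

Thus a large stock makes knowledge of the realized values worthless, but not knowledge of the distributions. The gap already appears for the mean absolute deviation (MAD) sets of \cite{KvL}. Suppose that there are $k$ units, and that $k$ sure offers of value $1$ are followed by $2k$ offers with mean $1$ and MAD $1$. Then $G=2k$ and $W=5k/3$. With probability $1/3$, nature makes all later offers uniform on $\{0,2\}$, and the seller should have kept every unit. With probability $2/3$, the later offers are close to $1/2$ apart from rare large values, and the seller should have sold almost everything early.

The next result identifies the ambiguity sets that can cause such a gap.

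\begin{proposition}\label{prop:convex}
If all $\varphi_t$ are convex, or if all offers have the same bundle and ambiguity set, then $W=G$. Conversely, suppose that the function \eqref{eq:phi} of a set $\cP$ is not convex. Then there are $c_0,\delta>0$ such that, for every $k$, the $k$-unit instance with $k$ sure offers of value $c_0$ followed by $k$ offers with ambiguity set $\cP$ has $W\leq(1-\delta)G$.
\end{proposition}

We next turn to the set $\cP(\mu,\sigma^2,L)$ of distributions on $[0,L]$ with mean $\mu\in(0,L)$ and variance $\sigma^2\leq\mu(L-\mu)$. Here $\varphi$ is convex and the recursion reduces to a linear program. We compare it with the direct extension of the recursion of \cite{KvL}, which is the robust Bellman recursion
\begin{equation}\label{eq:bellman}
V_n=0,\qquad V_{t-1}(z)=V_t(z)+\varphi_t\big(V_t(z)-V_t(z-a_t)\big).
\end{equation}
The vector $z$ is the remaining capacity, and the last term is omitted unless $z\geq a_t$. Its value $\rd=V_0(B\one)$ is the maximin payoff when nature may react to the past \cite{Iyengar,NEG}. So $\rd\leq r^*$, and by Theorem~\ref{thm:main} the two agree to first order. They need not agree to second order.

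\begin{theorem}[Ambiguity sets $\cP(\mu,\sigma^2,L)$]\label{thm:var}
Let $\cP_t=\cP(\mu_t,\sigma_t^2,L_t)$ for all $t$, and put
\[
R_t(y)=\mu_ty+\sigma_t^2\min\Big\{\frac y{\mu_t},\frac{1-y}{L_t-\mu_t}\Big\}.
\]
Then
\begin{equation}\label{eq:LP}
W=G=\max\Big\{\sum_tR_t(y_t)\ :\ y\in[0,1]^n,\ \sum_ty_ta_t\leq B\one\Big\}.
\end{equation}
\begin{enumerate}[(i)]
\item Let $B\geq3$ and $\gamma\in(0,1]$. Suppose that $\|a_t\|_2\leq1$ and $\sigma_t^2\leq(1-\gamma)\mu_t(L_t-\mu_t)$ for all $t$. Then an explicit rule with randomized prices shows that
\[
r^*\geq\Big(1-\frac{31\ln(mB)}{\gamma B}\Big)W.
\]
\item For $\gamma=1/2$ and all large $k$, there is such an instance with $k$ units for which $r^*\leq\big(1-\frac{\ln k}{36k}\big)W$.
\item Fix $\mu,\sigma,L$ with $0<\sigma^2<\mu(L-\mu)$. Consider $k$ units and $n=kL/\mu$ offers with ambiguity set $\cP(\mu,\sigma^2,L)$, where $k\to\infty$ through values for which $n$ is an integer. Then $W=k(\mu+\sigma^2/\mu)$, and
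\[
r^*\geq W-O(\ln k),\qquad\text{whereas}\qquad\rd\leq W-\Omega(\sqrt k).
\]
\end{enumerate}
\end{theorem}

If every bundle has at most $s$ nonzero entries, we may divide the bundles and capacities by $\sqrt s$. Part (i) then holds with the error multiplied by $\sqrt s$. The case $s=2$ covers matchings with vertex capacities $B$, in which the offers are the edges.

The idea behind the rule is simplest in the setting of (iii). Each offer is compared with a price that is uniform on $[0,L]$. The seller tilts the price upwards when sales are ahead of schedule and downwards when they are behind. The tilts are chosen so that the law of the sales process does not depend on nature's choices. They also average to almost zero for every single offer, so nature cannot exploit them without seeing the stock.

Section~\ref{sec:ext} gives two extensions. If offers name several alternative bundles, Theorem~\ref{thm:main} still holds, but the constant $1-1/e$ becomes $\Theta(1/\log m)$. For convex ambiguity sets with bounded support, Theorems~\ref{thm:main} and~\ref{thm:prophet} also hold for the revenue of posted prices, a second problem raised in \cite{KvL}.

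\subsection{Related work and further discussion}

The closest papers are \cite{KvL} and \cite{BH}, which treat one item. For known distributions, the near-optimality of fixed resource prices is due to Talluri and van Ryzin \cite{TvR}. Prophet inequalities with ratio tending to one were proved by Hajiaghayi, Kleinberg and Sandholm \cite{HKS} and Alaei \cite{Alaei}. For singleton ambiguity sets, Theorem~\ref{thm:main} reduces to a statement of this kind.

Robust dynamic programming \cite{Iyengar,NEG} solves the game in which nature reacts to the state. Wang et al.\ \cite{WLCS} study learning methods for resource allocation against such an adversary. Xin and Goldberg \cite{XG} showed for inventory models that static and dynamic moment ambiguity can lead to different values. Ball and Queyranne \cite{BQ} and Perakis and Roels \cite{PR} study revenue management with adversarial demand. Van Eck, Kleer and van Leeuwaarden \cite{EKL} compare maximin and minimax revenue for the sale of many goods under MAD information. We are not aware of an earlier asymptotic formula for \eqref{eq:maximin} with general ambiguity sets.

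Theorem~\ref{thm:prophet} compares the worst case of the seller with the worst case of the prophet. One can also take the ratio separately for each choice of distributions. For that stronger benchmark, Correa et al.\ \cite{CCLVZ} showed that knowledge of the moments gives only a ratio $\Theta(1/\log n)$ for one item; see also Cristi, Russo and Zhang \cite{CRZ}.

Several of our tools come from elsewhere. Convex envelopes and optimization over martingales are central to games with incomplete information, starting with Aumann and Maschler \cite{AM}. Formula \eqref{eq:mart} resembles one of Cardaliaguet and Rainer \cite{CR}, with prices in the role of beliefs. Akan and Ata \cite{AA} showed that optimal bid prices form a martingale when the demand process is known. Entropic price updates are standard in online allocation \cite{DJSW,BLM}. The constant in Theorem~\ref{thm:prophet}(ii) is familiar from online $b$-matching \cite{KP}, and the martingale in part (iii) is a dynamic form of the equal-revenue distribution used by Bergemann and Schlag \cite{BS}. The feedback in Theorem~\ref{thm:var} adapts the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS} to decisions that can be only partly controlled, as in online thinning \cite{DFGR}.

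We do not determine $r^*$ exactly for fixed $B>1$. Nor do we claim that $W$ can be computed efficiently when $m$ is large, although the guarantee in Theorem~\ref{thm:prophet}(i) requires only one-dimensional envelopes (see Section~\ref{sec:prophetproof}).

\subsection{Technical preliminaries}

A selection rule chooses $\xi_t$ as a measurable function of $X_1,\dots,X_t$ and private randomness, and must respect the capacities on every outcome. Equal capacities are no restriction, since a constraint with capacity $B_j\geq B$ can be multiplied by $B/B_j$.

Each $\varphi_t$ is finite, nonnegative, nonincreasing and $1$-Lipschitz. It is convex if $\cP_t$ is a singleton. For a nonnegative function $f$ on $\R^m_+$ we have
\begin{equation}\label{eq:conv}
(\conv f)(p)=\inf\big\{\E[f(Y)]\ :\ Y\in\R^m_+\text{ takes finitely many values},\ \E[Y]=p\big\}.
\end{equation}
We also use the bound of Cox \cite{Cox}, reproved in \cite[Lemma 4.1]{KvL}. In our notation, it says that the set $\cP(\mu,\sigma^2,L)$ has
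\begin{equation}\label{eq:cox}
\varphi(c)=\max\Big\{0,\ \frac{\mu^2+\sigma^2-\mu c}{L},\ \mu-c\Big\}.
\end{equation}

\subsection{Outline}

Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:prophet} proves Theorem~\ref{thm:prophet} and Proposition~\ref{prop:convex}, and verifies the MAD example. Section~\ref{sec:var} proves Theorem~\ref{thm:var}, and Section~\ref{sec:ext} contains the extensions.

\section{Near-optimality of robust prices}\label{sec:main}

We describe nature's strategy in Section~\ref{sec:nature} and the seller's strategy in Section~\ref{sec:seller}.

\subsection{Price martingales}\label{sec:nature}

We call the expression minimized in \eqref{eq:mart} the \emph{cost} of a price martingale.

\begin{lemma}\label{lem:U}
Each $U_t$ is convex, nonnegative, bounded, Lipschitz, and nonincreasing in every coordinate. Furthermore, $U_t\leq U_{t-1}\leq\Phi_t+U_t$, the minimum in \eqref{eq:rec} is attained, and \eqref{eq:mart} holds.
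\end{lemma}

\begin{proof}
The function $U_t$ is a convex minorant of $\Phi_t+U_t$. This gives the two inequalities, and hence nonnegativity and boundedness. A bounded convex function on a half-line is nonincreasing.

For the Lipschitz property, let $f$ be nonnegative, bounded and $\Lambda$-Lipschitz in the $\ell_1$-norm. Let $p'$ be obtained from $p$ by adding $\delta>0$ to coordinate $j$. If $Y\geq0$ has mean $p'$, multiply its $j$th coordinate by $p_j/(p_j+\delta)$. The result has mean $p$ and lies at expected distance $\delta$ from $Y$. By \eqref{eq:conv} and monotonicity,
\[
0\leq(\conv f)(p)-(\conv f)(p')\leq\Lambda\delta.
\]
Induction shows that each $U_t$ is Lipschitz. The objective in \eqref{eq:rec} is therefore continuous and coercive, so its minimum is attained.

For any price martingale, Jensen's inequality gives
\[
\E[U_{t-1}(p_{t-1})]\leq\E[U_{t-1}(p_t)]\leq\E[\Phi_t(p_t)]+\E[U_t(p_t)].
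\]
Summing over $t$ shows that the cost is at least $W$. Conversely, let $p_0$ attain $W$. Given the path up to time $t-1$, draw $p_t$ from a distribution with mean $p_{t-1}$ that is within $\delta/n$ of the infimum in \eqref{eq:conv} for $f=\Phi_t+U_t$. This martingale has cost at most $W+\delta$.
\end{proof}

\begin{lemma}\label{lem:upper}
It holds that $r^*\leq W$.
\end{lemma}

\begin{proof}
Fix a rule $\tau$, a price martingale and $\delta>0$. For each possible value $p$ of $p_t$, choose $\Prob_{t,p}\in\cP_t$ under which $\E[(X-a_t\cdot p)^+]\leq\Phi_t(p)+\delta/n$. Nature draws the whole martingale in advance and uses the product distribution $\Prob_{1,p_1}\times\dots\times\Prob_{n,p_n}$. Each realization is an admissible choice in \eqref{eq:maximin}. The worst-case payoff of $\tau$ is therefore at most its expected payoff in this experiment.

Let $\mathcal F_t$ be generated by $p_0,\dots,p_t$, by $X_1,\dots,X_t$ and by the seller's randomness. The conditional law of $(X_1,\dots,X_t)$ given the whole martingale depends only on $p_1,\dots,p_t$. Hence $\E[p_n\mid\mathcal F_t]=p_t$. Since $\xi_t$ is $\mathcal F_t$-measurable,
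\[
\sum_t\E[\xi_t\,a_t\cdot p_t]=\E\Big[p_n\cdot\sum_t\xi_ta_t\Big]\leq B\,\E|p_n|=B|p_0|.
\]
Now use $X_t\xi_t\leq\xi_t\,a_t\cdot p_t+(X_t-a_t\cdot p_t)^+$. It follows that the expected payoff is at most the cost of the martingale plus $\delta$. The lemma follows from \eqref{eq:mart}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:seller}

Only the lower bound remains. Assume that $\varepsilon\leq1/2$ and $W>0$. Put
\[
g(x)=\frac x\varepsilon\Big(\ln\frac xW-1\Big),\qquad g(0)=0,\qquad\kappa=\frac{e^\varepsilon-1}{\varepsilon}\geq1,
\]
and define
\begin{equation}\label{eq:F}
F_t(z)=\min_{p\in\R^m_+}\Big\{p\cdot z+U_t(p)+\sum_{j=1}^mg(p_j)\Big\}.
\end{equation}
The objective is continuous, coercive and strictly convex, so it has a unique minimizer $\pi_t(z)$. All coordinates of $\pi_t(z)$ are positive, because $U_t$ is Lipschitz and $g'(0+)=-\infty$.

\medskip\noindent\textbf{The rule.} Let $z$ be the remaining capacity when offer $t$ arrives. If some coordinate of $z$ is below $1$, reject the offer. Otherwise, accept it if and only if $X_t\geq a_t\cdot\pi_t(z)$.

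\medskip
This rule is feasible because $a_t\leq\one$. Its analysis rests on four estimates.

\begin{lemma}\label{lem:F}
Let $1\leq t\leq n$ and $p=\pi_t(z)$. Then:
\begin{enumerate}[(a)]
\item $F_{t-1}(z)\leq F_t(z)+\Phi_t(p)$.
\item $F_t(z-a)\geq F_t(z)-\kappa\,a\cdot p$ for every $a\in[0,1]^m$.
\item $F_0(B\one)\geq(1-\varepsilon/2)W$.
\item $F_t(z)\leq0$ if $t=n$, or if $z\leq B\one$ and some coordinate of $z$ is below $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), insert $p$ in the definition of $F_{t-1}(z)$ and use $U_{t-1}\leq\Phi_t+U_t$.

For (b), the optimality of $p$ says that $(-g'(p_j))_j$ is a subgradient at $p$ of the convex function $q\mapsto q\cdot z+U_t(q)$. Hence, for every $q\in\R^m_+$,
\[
q\cdot(z-a)+U_t(q)+\sum_jg(q_j)\geq F_t(z)+\sum_j\Big[\frac{q_j\ln(q_j/p_j)-q_j+p_j}{\varepsilon}-a_jq_j\Big].
\]
The $j$th bracket is smallest at $q_j=p_je^{\varepsilon a_j}$, where it equals $-p_j(e^{\varepsilon a_j}-1)/\varepsilon$. This is at least $-\kappa a_jp_j$ by convexity of the exponential function.

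For (c), let $\beta=\ln(mB)/\varepsilon$, and note that $0\leq\beta/B\leq\varepsilon/2$. The minimum of $\beta x+g(x)$ over $x\geq0$ is $-We^{-\varepsilon\beta}/\varepsilon=-W/(\varepsilon mB)$. Since $U_0\geq0$,
\[
F_0(B\one)\geq\min_q\big\{(B-\beta)|q|+U_0(q)\big\}-\frac W{\varepsilon B}
\geq\Big(1-\frac{\ln(mB)+1}{\varepsilon B}\Big)W=\Big(1-\frac\varepsilon2\Big)W.
\]

For (d), the zero vector shows that $F_n\leq0$. Now suppose that $z\leq B\one$ and $z_j<1$. Let $p^0$ attain $W$ in \eqref{eq:rec}. Its coordinates are at most $W/B\leq W$. Let $q$ be obtained from $p^0$ by raising coordinate $j$ to $W$. Then $q\cdot z\leq B|p^0|+W$, and Lemma~\ref{lem:U} gives $U_t(q)\leq U_0(p^0)$. As $g\leq0$ on $[0,W]$, we also have $\sum_ig(q_i)\leq g(W)=-W/\varepsilon$. So $F_t(z)\leq2W-W/\varepsilon\leq0$.
\end{proof}

Let $z_t$ be the remaining capacity after offer $t$, with $z_0=B\one$. Let $T$ be the first time at which a coordinate of $z_t$ is below $1$, or $n$ if there is no such time. Consider
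\[
S_t=\kappa\sum_{s\leq t}X_s\xi_s+F_t(z_t).
\]
On the event $\{t\leq T\}$, parts (a) and (b) with $p=\pi_t(z_{t-1})$ give
\begin{equation}\label{eq:step}
S_t-S_{t-1}\geq\kappa(X_t-a_t\cdot p)\xi_t-\Phi_t(p)=\kappa(X_t-a_t\cdot p)^+-\Phi_t(p).
\end{equation}
The right side has nonnegative conditional expectation given the past. This uses only that the conditional law of $X_t$ lies in $\cP_t$, so it also holds when nature reacts to the past. Therefore $\E[S_T]\geq S_0$, and parts (c) and (d) yield
\[
\kappa\,\E\Big[\sum_tX_t\xi_t\Big]\geq\E[S_T]\geq(1-\varepsilon/2)W.
\]
Finally, $1/\kappa\geq1-\varepsilon/2$ and $(1-\varepsilon/2)^2\geq1-\varepsilon$. This proves Theorem~\ref{thm:main}. \qed

\section{Comparison with better informed sellers}\label{sec:prophet}

\subsection{Proof of Theorem \ref{thm:prophet}}\label{sec:prophetproof}

Constant martingales show that $W\leq G$. For the other inequality, we replace a price martingale by a random multiple of its starting point. Let $\lambda\in[1,e]$ be a random variable with
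\[
\Pr(\lambda\leq x)=\frac e{e-1}\Big(1-\frac1x\Big),\qquad\text{so that}\qquad\E[\lambda]=\frac e{e-1}.
\]

\begin{lemma}\label{lem:markov}
Let $\varphi:\R_+\to\R_+$ be continuous and nonincreasing, and let $C\geq0$ be a random variable with mean $c$. Then $\E[\varphi(\lambda c)]\leq\frac e{e-1}\E[\varphi(C)]$.
\end{lemma}

\begin{proof}
For $0<b<\infty$, the definition of $\lambda$ and Markov's inequality give
\[
\Pr(\lambda c<b)\leq\frac e{e-1}\Big(1-\frac cb\Big)^+\leq\frac e{e-1}\Pr(C<b).
\]
The inequality between the outer terms also holds for $b=0$ and $b=\infty$. Every level set $\{\varphi>s\}$ has the form $[0,b)$, so integration over $s\geq0$ proves the claim.
\end{proof}

For a price martingale, apply the lemma to $\varphi_t$ and $C=a_t\cdot p_t$. We obtain
\[
G\leq\E\Big[B|\lambda p_0|+\sum_t\Phi_t(\lambda p_0)\Big]\leq\frac e{e-1}\Big(B|p_0|+\sum_t\E[\Phi_t(p_t)]\Big).
\]
Thus $W\geq(1-1/e)G$.

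\paragraph{Part (i).} Fix $p\in\R^m_+$. Every feasible set of offers has total value at most $B|p|+\sum_t(X_t-a_t\cdot p)^+$. Choosing each $\Prob_t$ almost optimal in \eqref{eq:phi} at $c=a_t\cdot p$ shows that $\rp\leq G$, for every $B$.

Next fix distributions $\Prob_t\in\cP_t$, and apply Theorem~\ref{thm:main} to the singleton sets $\{\Prob_t\}$. Their surplus functions are convex, so the envelopes in \eqref{eq:rec} have no effect. These functions are also at least $\varphi_t$, so the resulting value of \eqref{eq:rec} is at least $G$. Hence $\rk\geq(1-\varepsilon)G$. The bound on $r^*$ follows from $r^*\geq(1-\varepsilon)W$.

This bound on $r^*$ can be attained without computing envelopes in $\R^m$. The functions $\widetilde U_t(p)=\sum_{s>t}(\conv\varphi_s)(a_s\cdot p)$ have all the properties of $U_t$ that were used in Section~\ref{sec:seller}. By Lemma~\ref{lem:markov} and \eqref{eq:conv}, the value $\min_p\{B|p|+\widetilde U_0(p)\}$ is still at least $(1-1/e)G$.

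\paragraph{Part (ii).} Put $c_j=(G/k)(1+1/k)^{j-k}$ for $j=0,\dots,k$. When $j<k$ units have been sold, accept the current offer if its value is at least $c_j$. Let $J_t$ be the number of sales before offer $t$, and $J$ the final number of sales. Splitting each accepted value into threshold and surplus, we see that the expected payoff is at least
\[
\E\Big[\sum_{j<J}c_j+\sum_{t:\,J_t<k}\varphi_t(c_{J_t})\Big].
\]
The first sum equals $k(c_J-c_0)$. If $J<k$, the second sum is at least $\sum_t\varphi_t(c_J)\geq G-kc_J$. If $J=k$, it is at least $0=G-kc_k$. The payoff is therefore at least $G-kc_0=(1-(1+1/k)^{-k})G$, and $G\geq\rp$.

\paragraph{Part (iii).} Let $n=k^2$. Let $\cP_t$ consist of all mixtures of two distributions: the point mass at $t/n$, and the lottery that pays $k$ with probability $1/n$ and $0$ otherwise. Then
\[
\varphi_t(c)=\min\big\{(t/n-c)^+,\ (k-c)^+/n\big\}.
\]
For $c\leq1$, at least $n(1-c)-k$ offers satisfy $t/n-c\geq1/k$, and each of them has $\varphi_t(c)\geq(k-1)/n$. Hence
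\[
kc+\sum_t\varphi_t(c)\geq kc+(k-1)(1-c)-1\geq k-2.
\]
For $c>1$ the left side exceeds $k$. So $G\geq k-2$, and part (i) gives $\rk\geq(1-o(1))k$.

Let $t_0=\lceil n/e\rceil$, and set $p_t=t_0/n$ for $t\leq t_0$. At time $t>t_0$, a positive price moves from $(t-1)/n$ to $t/n$ with probability $(t-1)/t$. Otherwise it drops to $0$ and stays there. This is a price martingale, and $\Pr(p_t=0)=1-t_0/t$ for $t>t_0$. We have $\varphi_t(p_t)=0$ when $p_t>0$, and $\varphi_t(0)\leq k/n$. Therefore
\[
r^*\leq W\leq\frac{kt_0}n+\frac kn\sum_{t=t_0+1}^n\Big(1-\frac{t_0}t\Big)
=k\Big(1-\frac{t_0}n\sum_{t=t_0+1}^n\frac1t\Big)=\Big(1-\frac1e+o(1)\Big)k.
\]
This proves Theorem~\ref{thm:prophet}. \qed

\subsection{Proof of Proposition \ref{prop:convex}}

If all $\varphi_t$ are convex, then $U_0=\sum_t\Phi_t$ and $W=G$. If all $\Phi_t$ equal the same function $\Phi$, every price martingale satisfies
\[
G\leq\E\big[B|p_t|+n\Phi(p_t)\big]=B|p_0|+n\,\E[\Phi(p_t)].
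\]
Averaging over $t$ gives $G\leq W$.

Now suppose that $(\conv\varphi)(c_0)<\varphi(c_0)$. Then $c_0>0$ by \eqref{eq:conv}. As $\varphi$ is nonincreasing and $1$-Lipschitz, the instance in the proposition has
\[
G=k\min_{c\geq0}\{c+(c_0-c)^++\varphi(c)\}=k\big(c_0+\varphi(c_0)\big).
\]
Martingales that stay at $c_0$ during the sure offers, jump once, and then remain constant show that $W\leq k\big(c_0+(\conv\varphi)(c_0)\big)$. \qed

\subsection{The mean-MAD example}

We verify the example of Section~\ref{sec:results}. For nonnegative distributions with mean $1$ and $\E|X-1|=1$, we claim that
\[
\varphi(c)=\max\{1-c,1/2\}\quad(0\leq c\leq1),\qquad\varphi(c)=(1-c/2)^+\quad(c\geq1).
\]
Every such distribution has $\E[(X-1)^+]=\E[\min\{X,1\}]=1/2$. This gives the lower bound for $c\leq1$. For $c\geq1$ it follows from $(x-c)^+\geq x-c\min\{x,1\}$. The uniform distribution on $\{0,2\}$ attains the bound for $c\geq1$. For $c\leq1$, put mass $\delta$ on $1+1/(2\delta)$ and mass $1-\delta$ on $1-1/(2-2\delta)$, and let $\delta\to0$.

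The envelope $\conv\varphi$ equals $(2-c)/3$ on $[1/2,2]$ and agrees with $\varphi$ elsewhere. The last $2k$ offers give $U_k=2k\conv\varphi$, by Jensen's inequality in one direction and martingales with one jump in the other. Hence
\[
G=k\min_{c\geq0}\{\max\{c,1\}+2\varphi(c)\}=2k,\qquad
W=k\min_{c\geq0}\{\max\{c,1\}+2(\conv\varphi)(c)\}=\frac{5k}3.
\]

\section{Ambiguity sets $\cP(\mu,\sigma^2,L)$}\label{sec:var}

The function $R_t$ is concave and piecewise linear. At its breakpoints $0$, $\mu_t/L_t$ and $1$, it takes the values $0$, $(\mu_t^2+\sigma_t^2)/L_t$ and $\mu_t$. By \eqref{eq:cox},
\[
\varphi_t(c)=\max_{y\in[0,1]}\{R_t(y)-cy\}.
\]
So $\varphi_t$ is convex, and linear programming duality gives \eqref{eq:LP}. We construct the prices in Section~\ref{sec:prices}, prove part (i) of Theorem~\ref{thm:var} in Section~\ref{sec:walk}, and prove parts (ii) and (iii) in Section~\ref{sec:lower}.

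\subsection{Prices with a known probability of sale}\label{sec:prices}

Fix one offer with $\sigma^2\leq(1-\gamma)\mu(L-\mu)$, and drop the index $t$.

\begin{lemma}\label{lem:prices}
For every $y\in[0,1]$ there are functions $0\leq h\leq q$ on $[0,L]$ with the following properties. For all $u\in[-1,1]$, the function $q+uh$ is nondecreasing and takes values in $[0,1]$. For all $\Prob\in\cP(\mu,\sigma^2,L)$,
\[
\E_\Prob[q(X)]=y,\qquad\E_\Prob[Xq(X)]=R(y),\qquad\E_\Prob[h(X)]=\gamma y(1-y).
\]
\end{lemma}

\begin{proof}
Let $s=\min\{y/\mu,(1-y)/(L-\mu)\}$ and $q(x)=y+s(x-\mu)$. Then $q$ is nondecreasing, maps $[0,L]$ into $[0,1]$, and satisfies the first two identities. Since $s^2\leq y(1-y)/(\mu(L-\mu))$,
\[
\E_\Prob[q(X)(1-q(X))]=y(1-y)-s^2\sigma^2\geq\gamma y(1-y).
\]
This expectation does not depend on $\Prob$. We can therefore choose $\theta\in[0,1]$ such that $h=\theta q(1-q)$ satisfies the third identity. Finally, $x\mapsto x+u\theta x(1-x)$ is a nondecreasing map of $[0,1]$ into itself when $|u|\leq1$.
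\end{proof}

The seller can accept a value $x$ with probability $q(x)+uh(x)$ by posting a random price with this distribution function on $[0,L]$, and with its remaining mass above $L$. Nature has no influence on the probability of sale. It does influence the payoff, but only through the term $u\,\E_\Prob[Xh(X)]$.

\subsection{Proof of Theorem \ref{thm:var}(i)}\label{sec:walk}

Put
\[
K=\frac{12}\gamma\ln(mB^2),\qquad\delta=e^{-\gamma K/12}=\frac1{mB^2}.
\]
As $B\geq3$, we have $\gamma K\geq12$ and $K+7\leq31\ln(mB)/\gamma$. It suffices to guarantee a payoff of $(1-(K+7)/B)W$, so we may assume that $B>K+7$.

Let $y$ be an optimal solution of \eqref{eq:LP} multiplied by $1-(K+2)/B$. Since $R_t$ is concave and $R_t(0)=0$,
\begin{equation}\label{eq:scaled}
\sum_ty_ta_t\leq(B-K-2)\one,\qquad\sum_tR_t(y_t)\geq\Big(1-\frac{K+2}B\Big)W.
\end{equation}
Let $q_t,h_t$ be given by Lemma~\ref{lem:prices} for $y_t$, and put $v_t=\gamma y_t(1-y_t)$.

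We first define tentative decisions $\zeta_t\in\{0,1\}$ that ignore the capacities. Start with $w_0=0\in\R^m$. At time $t$, let
\[
u_t=-a_t\cdot w_{t-1}/K,
\]
and let $\bar u_t$ be the point of $[-1,1]$ closest to $u_t$. Set $\zeta_t=1$ with probability $q_t(X_t)+\bar u_th_t(X_t)$, and update
\begin{equation}\label{eq:walk}
\eta_t=\zeta_t-y_t-v_t\bar u_t,\qquad w_t=w_{t-1}+(v_tu_t+\eta_t)a_t.
\end{equation}
The seller follows the decisions $\zeta_t$ until some resource has less than one unit left, and rejects all later offers.

Fix distributions $\Prob_t\in\cP_t$. By Lemma~\ref{lem:prices}, $\eta_t$ has conditional mean zero given the past.

\begin{lemma}\label{lem:walk}
For all $t$, all $x\geq0$ and all $b\in\R^m$ with $\|b\|_2\leq1$,
\[
\E[w_t]=0\qquad\text{and}\qquad\Pr(b\cdot w_t>K+x)\leq\delta e^{-\gamma x/6}.
\]
Consequently, $\E|u_t-\bar u_t|\leq\delta$ and $|\E[\bar u_t]|\leq\delta$.
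\end{lemma}

\begin{proof}
By \eqref{eq:walk}, $w_t=(I-v_ta_ta_t^{\top}/K)w_{t-1}+\eta_ta_t$. So $\E[w_t]=0$ by induction. We show, again by induction, that
\begin{equation}\label{eq:mgf}
\E[e^{\lambda\cdot w_t}]\leq\exp\big(3K\|\lambda\|_2^2/\gamma\big)\qquad\text{for all }\lambda\in\R^m\text{ with }\|\lambda\|_2\leq1.
\end{equation}
This is clear for $t=0$. Given the past, the probabilities of $\zeta_t=1$ and $\zeta_t=0$ are at most $y_t(2-y_t)$ and $(1-y_t)(1+y_t)$, respectively. The conditional variance of $\eta_t$ is therefore at most $3y_t(1-y_t)=3v_t/\gamma$. Put $s=\lambda\cdot a_t$. As $|s\eta_t|\leq1$ and $e^x\leq1+x+x^2$ on $[-1,1]$,
\[
\E[e^{s\eta_t}\mid\text{past}]\leq\exp(3v_ts^2/\gamma).
\]
Moreover, $\lambda\cdot w_t=\lambda'\cdot w_{t-1}+s\eta_t$ with $\lambda'=\lambda-(v_ts/K)a_t$. Since $v_t\|a_t\|_2^2\leq K$,
\[
\|\lambda'\|_2^2\leq\|\lambda\|_2^2-v_ts^2/K.
\]
The induction hypothesis for $\lambda'$ now gives \eqref{eq:mgf}.

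Take $\lambda=\gamma b/6$. Markov's inequality bounds the tail probability by $\exp(\gamma K/12-\gamma(K+x)/6)=\delta e^{-\gamma x/6}$. Integrating this bound for $b=\pm a_t$ gives
\[
\E|u_t-\bar u_t|=\frac1K\,\E\big[(|a_t\cdot w_{t-1}|-K)^+\big]\leq\frac{12\delta}{\gamma K}\leq\delta.
\]
The last claim follows because $\E[u_t]=0$.
\end{proof}

Let $A_t$ be the event that the seller has stopped before offer $t$. On this event, some coordinate of $\sum_{s<t}\zeta_sa_s$ exceeds $B-1$. By \eqref{eq:walk},
\[
\sum_{s<t}\zeta_sa_s=\sum_{s<t}y_sa_s+w_{t-1}+\sum_{s<t}v_s(\bar u_s-u_s)a_s.
\]
Put $D_j=\sum_sv_s|u_s-\bar u_s|a_{s,j}$. Then $\E[D_j]\leq\delta B$, because $v_s\leq y_s$. By \eqref{eq:scaled}, the event $A_t$ implies that $w_{t-1,j}>K$ or $D_j>1$ for some $j$. Hence
\[
\Pr(A_t)\leq m(\delta+\delta B)\leq2/B.
\]

The value $X_t$ is independent of $\bar u_t$ and $A_t$. This is the step that requires nature to fix the distributions in advance. Using $0\leq h_t\leq q_t$, we get
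\begin{align*}
\E[X_t\zeta_t]&=R_t(y_t)+\E[\bar u_t]\,\E[X_th_t(X_t)]\geq(1-\delta)R_t(y_t),\\
\E[X_t\zeta_t\one_{A_t}]&\leq2R_t(y_t)\Pr(A_t)\leq4R_t(y_t)/B.
\end{align*}
Offer $t$ thus contributes at least $(1-5/B)R_t(y_t)$. By \eqref{eq:scaled}, the total payoff is at least $(1-(K+7)/B)W$. \qed

\subsection{Proof of Theorem \ref{thm:var}(ii) and (iii)}\label{sec:lower}

\paragraph{Part (ii).} Let $k$ be large, $N=\lfloor(\ln k)/8\rfloor$ and $H=k/N$. The first $k$ offers have the sure value $1$, that is, ambiguity set $\cP(1,0,2)$. They are followed by $M>N$ offers with
\[
L=H,\qquad\mu=k/M,\qquad\sigma^2=\mu(H-\mu)/2.
\]
We will let $M\to\infty$ with $k$ fixed. In \eqref{eq:LP}, accept $k-N$ sure offers and take $y_t=\mu/H=N/M$ for each later offer. The latter have $R_t(y_t)\geq\mu/2$, so $W\geq3k/2-N$. Also, $W\leq\sum_t\mu_t=2k$.

For the later offers, let nature choose the distribution on $\{\mu/2,H\}$ with mean $\mu$. Its variance is $\sigma^2$. As $M\to\infty$, the number of values equal to $H$ converges in distribution to a Poisson variable $Z$ with mean $N/2$, while $k\mu\to0$. A seller who has $j\in\{0,\dots,k\}$ units left after the sure offers therefore earns at most
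\[
k-j+H\,\E[\min\{Z,j\}]+o(1)=\frac{3k}2-j-H\,\E[(Z-j)^+]+o(1).
\]
For $j<2N$ and large $k$,
\[
H\,\E[(Z-j)^+]\geq H\Pr(Z=2N)\geq He^{-N/2}4^{-2N}\geq He^{-4N}\geq\frac{\sqrt k}N\geq2N.
\]
So every choice of $j$, and hence every randomized choice, gives at most $3k/2-2N+o(1)$. For large $M$ we conclude that $r^*\leq W-N/2\leq(1-N/(4k))W$. Finally, $N\geq(\ln k)/9$ for large $k$.

\paragraph{Part (iii).} Put $x_-=\mu-\sigma^2/(L-\mu)$ and $x_+=\mu+\sigma^2/\mu$. By concavity, $y_t=\mu/L$ is optimal in \eqref{eq:LP}, so $W=kx_+$. Part (i) gives $r^*\geq W-O(\ln k)$.

Let $Y$ equal $x_+$ with probability $\mu/L$, and $x_-$ otherwise. By \eqref{eq:cox}, $\varphi(c)=\E[(Y-c)^+]$ for all $c\geq0$. Thus \eqref{eq:bellman} is the ordinary Bellman recursion for $n$ independent copies of $Y$, and $\rd$ is at most the payoff of a prophet on these copies. If $Z$ is binomial with parameters $n$ and $\mu/L$, this gives
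\[
\rd\leq kx_+-(x_+-x_-)\,\E[(k-Z)^+]=W-\Omega(\sqrt k)
\]
by the central limit theorem. \qed

\medskip
The singleton sets containing the law of $Y$ have the same value of $W$, and their maximin payoff is $\rd$. So for $m=1$ the error in Theorem~\ref{thm:main} is optimal up to a factor $O(\sqrt{\ln B})$.

\section{Two extensions}\label{sec:ext}

\subsection{Offers for several bundles}

Suppose that offer $t$ is a random vector $(X_{t,l})_l$ of nonnegative values for finitely many known bundles $a_{t,l}\in[0,1]^m$, and that the seller may grant at most one of them. The vectors are independent, and $\cP_t$ is any nonempty set of joint distributions with finite means. This includes matching with arriving vertices and combinatorial auctions with $B$ copies of each good. Define $G$ and $W$ by \eqref{eq:G} and \eqref{eq:rec}, now with
\[
\Phi_t(p)=\inf_{\Prob\in\cP_t}\E_\Prob\Big[\max_l(X_{t,l}-a_{t,l}\cdot p)^+\Big].
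\]

\begin{theorem}\label{thm:bundles}
In this model, Theorem~\ref{thm:main} holds with the thresholds replaced by resource prices. If $\varepsilon\leq1/2$, then $(1-\varepsilon)G\leq\rk\leq\rp\leq G$. Moreover,
\[
W\geq\frac G{2(1+\ln(2m))}.
\]
For every $m=2^\ell\geq2$ and every integer $B$, there is an instance with $W\leq4G/\log_2m$.
\end{theorem}

\begin{proof}
Each $\Phi_t$ is nonnegative, bounded, nonincreasing and Lipschitz, and it is convex if $\cP_t$ is a singleton. So Lemmas~\ref{lem:U} and~\ref{lem:F} are unchanged. In Lemma~\ref{lem:upper} and \eqref{eq:step}, replace $\xi_ta_t$ by the granted bundle, $X_t\xi_t$ by its value, and $(X_t-a_t\cdot p)^+$ by the maximum over bundles. The seller grants a bundle with the largest surplus at the prices $\pi_t(z)$, if that surplus is nonnegative. Both arguments then apply as written, and so does the proof of the bounds on $\rk$ and $\rp$.

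Take a price martingale and put $s=|p_0|$. If $s=0$, the martingale is constant and its cost is at least $G$. Otherwise, let $\bar p_j=\max_tp_{t,j}$, and let $A$ be the event that $|p_t|\leq2s$ for all $t$. The maximal inequality for nonnegative martingales gives $\Pr(A)\geq1/2$ and
\[
\E[|\bar p|\one_A]\leq\sum_j\int_0^{2s}\min\Big\{1,\frac{p_{0,j}}x\Big\}\,\mathrm dx
=\sum_jp_{0,j}\Big(1+\ln\frac{2s}{p_{0,j}}\Big)\leq s\big(1+\ln(2m)\big).
\]
Here terms with $p_{0,j}=0$ are zero, and the last step bounds the entropy of $p_0/s$ by $\ln m$. By monotonicity, $G\leq B|\bar p|+\sum_t\Phi_t(p_t)$ on every path. Taking expectations on $A$ shows that $G/2$ is at most $1+\ln(2m)$ times the cost of the martingale.

For the example, the bundles are single units of single resources. For $i=1,\dots,\ell$, divide the resources into $2^i$ consecutive blocks of size $m2^{-i}$. The offers arrive in levels $i=1,\dots,\ell$, with $Bm\ell$ offers per level. An offer of level $i$ has value $2^i$ for the resources in one block of that level, and value $0$ for all others. Its ambiguity set consists of these $2^i$ point masses.

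Start with $p_0=\one$. Before each level, choose uniformly one half of the block on which the prices are positive, double the prices there, and set the others to zero. This is a price martingale with $\Phi_t(p_t)=0$ for all $t$, so $W\leq Bm$.

Now fix $p\in\R^m_+$. If, for some $i$, every block of level $i$ contains a resource with price below $2^{i-1}$, then $\sum_t\Phi_t(p)\geq Bm\ell$. Otherwise, for each $i$ at least $m2^{-i}$ resources have price at least $2^{i-1}$. In that case
\[
|p|\geq\sum_{i=1}^\ell m2^{-i}(2^{i-1}-2^{i-2})=m\ell/4.
\]
Hence $G\geq Bm\ell/4$.
\end{proof}

\subsection{Revenue of posted prices}

We return to one bundle per offer. The seller now posts a possibly random price to buyer $t$ before seeing $X_t$, or makes no offer. The buyer pays the price and receives $a_t$ if $X_t$ is at least the price. Let $r^*$ and $\rk$ be the maximin and minimax expected revenue of such rules. Let $\rp$ be the infimum, over nature's choices, of the optimal revenue of a feasible auction that is designed for the true distributions and is Bayesian incentive compatible and individually rational. Define $G$ and $W$ with $\varphi_t$ replaced by
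\[
\psi_t(c)=\inf_{\Prob\in\cP_t}\ \sup_{v\geq0}\ (v-c)\,\Prob(X\geq v).
\]

\begin{theorem}\label{thm:revenue}
Suppose that each $\cP_t$ is a convex set of distributions on a bounded interval $[0,L_t]$. With the definitions above, Theorems~\ref{thm:main} and~\ref{thm:prophet} hold, with randomized prices in place of deterministic thresholds.
\end{theorem}

\begin{proof}
The function $\psi_t$ is nonnegative, nonincreasing and $1$-Lipschitz, and it is convex for singleton sets. We first claim that for every $c\geq0$ there is a random price $V$, independent of $X$, such that
\begin{equation}\label{eq:lottery}
\E_\Prob\big[(V-c)\one_{\{X\geq V\}}\big]\geq\psi_t(c)\qquad\text{for all }\Prob\in\cP_t.
\end{equation}
For $c\geq L_t$, take $V=c$. Otherwise, consider the weakly compact convex set of laws of $V$ on $[c,L_t]$. The left side of \eqref{eq:lottery} is affine and upper semicontinuous in this law, and affine in $\Prob$ on the convex set $\cP_t$. Under these conditions Fan's minimax theorem \cite{Fan} allows us to exchange the maximum over $V$ and the infimum over $\Prob$. This proves the claim.

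Wherever an earlier rule used a threshold $c$, the seller now posts this price $V$. Inequality \eqref{eq:step} becomes $S_t-S_{t-1}\geq\kappa(V-c)\xi_t-\psi_t(c)$, and the right side has nonnegative conditional mean. The same substitution proves Theorem~\ref{thm:prophet}(ii).

In Lemma~\ref{lem:upper}, choose $\Prob_{t,p}$ almost optimal for $\psi_t(a_t\cdot p)$. Given $\mathcal F_{t-1}$ and $p_t$, the posted price is fixed and $X_t$ has law $\Prob_{t,p_t}$. The conditional mean of the payment minus $\xi_t\,a_t\cdot p_t$ is therefore at most $\psi_t(a_t\cdot p_t)+\delta/n$. The rest of that proof is unchanged.

To see that $\rp\leq G$, fix $p$ and the distributions. An auction induces an incentive compatible and individually rational mechanism for each single buyer. At production cost $a_t\cdot p$, no such mechanism earns more than the best posted price \cite{Myerson}. The total production cost is at most $B|p|$, so almost optimal choices of $p$ and the $\Prob_t$ give $\rp\leq G$. The inequalities $\rk\geq(1-\varepsilon)G$ and $(1-1/e)G\leq W\leq G$ follow as before.

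Finally, consider the instance in the proof of Theorem~\ref{thm:prophet}(iii). Its ambiguity sets are convex and have bounded support. Since $\psi_t\leq\varphi_t$, we still have $W\leq(1-1/e+o(1))k$. Let $c\leq1$ and $t/n-c\geq k^{-1/2}$. If a mixture in $\cP_t$ puts weight at least $k^{-1/2}$ on the point mass, the price $t/n$ earns at least $1/k$ above cost. Otherwise, the price $k$ earns at least $(1-k^{-1/2})(k-1)/n$ above cost. So $\psi_t(c)\geq(1-o(1))k/n$ for at least $n(1-c-k^{-1/2})$ offers, uniformly in $c\leq1$. It follows that $G\geq(1-o(1))k$, and hence $\rk\geq(1-o(1))k$.
\end{proof}

\end{document}
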